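# An exact threshold and sharp deficiency bounds for simulating negative multinomial samples by inverse sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of known size $N$ is divided into $d$ categories and a class of 'failures'. Sampling without replacement until $n<N$ failures appear gives a multivariate inverse hypergeometric (MIH) vector. We ask for which $r$ this vector can be converted into a negative multinomial (NM) vector with $r$ failures, without knowing the composition of the population. The parameter ranges over all compositions with at least $n$ failures, empty categories included. An exact conversion exists if and only if $r\le r^\star=\log(1-n/N)/\log(1-1/N)$, whatever the value of $d$. For $2\le n\le N/2$ and $s=r-r^\star\ge n/N$, the deficiency of the MIH experiment with respect to the NM experiment equals $\min\{1,(s/n)\sqrt{\min(d,n,sN/n)}\}$ up to universal constants. When in addition $n/N$ converges and both $n$ and $d$ grow faster than $N^{2/3}$, we find the limit of the deficiency in the critical window $s\asymp nN^{-1/3}$.

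*Keywords:* Blackwell order, comparison of experiments, deficiency, multivariate inverse hypergeometric distribution, negative multinomial distribution, sample amplification

*2020 MSC:* Primary 62B15; Secondary 62D05, 62E20, 60J27

## 1. Introduction

In inverse sampling, objects are drawn one at a time until a prescribed number of them fall in a designated class, the 'failures'. One then records how many objects were drawn from each of the other $d$ categories. If the draws are made without replacement, these counts have the multivariate inverse hypergeometric (MIH) distribution of Steyn [15]. With replacement they have the negative multinomial (NM) distribution, which is easier to handle and appears in applications from pollen counts [12] to clinical trials [5].

Ouimet [13] proposed to measure the information gap between these two models by Le Cam's deficiency. For a population of size $N$ with a proportion $q$ of failures, and $n$ failures in both samples, Proposition 2 of [13] gives a Hellinger bound whose main term has order $\sqrt d\,n/(q\sqrt N)$. This controls the deficiencies in both directions. In [13] it is combined with the work of Genest and Ouimet [7] to compare MIH and normal experiments.

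The present paper determines how far the comparison can be pushed in the direction from MIH to NM. It is folklore that a sample without replacement can imitate a sample with replacement by repeating some of its own objects, so the deficiency in this direction vanishes when the NM sample has $r\le n$ failures. We show that it vanishes up to
$$r^\star=\frac{\log(1-n/N)}{\log(1-1/N)},$$
and, on the full parameter set, no further (Proposition 1). For example, if $N=1000$, a sample stopped at $500$ failures can be turned into an exact NM sample stopped at $692$ failures. This gain depends on the inverse stopping rule: a sample of fixed size does not yield even one extra draw exactly (Remark 1). For $2\le n\le N/2$, we then find the order of the deficiency for every $d$ and every $r\ge r^\star+n/N$ (Proposition 2). When $n$ and $d$ are large compared with $N^{2/3}$, we also find its limiting profile (Proposition 3). The reverse deficiency and the normal approximation are not studied here.

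Three lines of earlier work are related.

- Distances between sampling with and without replacement, at equal fixed sample sizes, are bounded by Diaconis and Freedman [6] and by Johnson, Gavalakis and Kontoyiannis [8].
- The reduction of a sample with replacement to its distinct units, used in Lemma 1, goes back to Basu [3] and to Raj and Khamis [14].
- The deficiency caused by additional independent observations was studied by Le Cam [9] and Mammen [11], and by Axelrod et al. [1, 2] under the name of sample amplification. For Poissonized samples of size $n$ from $d$ categories, [2] shows that the number of observations that can be added at a small constant error has order $n/\sqrt d+\sqrt n$.

The two scales in the last result reappear below, measured from $r^\star$ instead of $n$, and two of our steps adapt ideas from [1]. To our knowledge, the exact threshold, the third scale $nN^{-1/3}$ and the limiting profile are new.

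Section 2 sets up the notation. Section 3 contains the statements and Section 4 their proofs.

## 2. Definitions

Fix integers $d\ge1$ and $1\le n<N$. The composition of the population is the vector $\mathbf x=N\mathbf p\in\mathbb N_0^d$ of category sizes. Write $x=\|\mathbf x\|_1$ for the number of non-failures, called successes, and $M=N-x=Nq$ for the number of failures. The MIH distribution is defined on the parameter set
$$\Theta=\{\mathbf x\in\mathbb N_0^d: x\le N-n\}.$$
Let $(a)_k=a(a-1)\cdots(a-k+1)$ and $k=\|\mathbf k\|_1$. The MIH probability mass function is
$$P_{\mathbf x}(\mathbf k)=\frac{\Gamma(n+k)}{\Gamma(n)\prod_i k_i!}\,\frac{(M)_n\prod_i (x_i)_{k_i}}{(N)_{n+k}},\qquad \mathbf k\in\mathbb N_0^d,\ k\le N-n. \tag{1}$$
For real $r>0$, the $\mathrm{NM}(r)$ probability mass function is
$$Q_{r,\mathbf x}(\mathbf k)=\frac{\Gamma(r+k)}{\Gamma(r)\prod_i k_i!}\Big(\frac MN\Big)^{r}\prod_i\Big(\frac{x_i}N\Big)^{k_i},\qquad \mathbf k\in\mathbb N_0^d. \tag{2}$$

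The deficiency of the MIH experiment with respect to the $\mathrm{NM}(r)$ experiment is
$$\delta(r)=\inf_T\max_{\mathbf x\in\Theta}\|P_{\mathbf x}T-Q_{r,\mathbf x}\|. \tag{3}$$
Here $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $T$ ranges over Markov kernels, which may depend on $N,n,d,r$ but not on $\mathbf x$. The equality $\delta(r)=0$ means that the MIH experiment is at least as informative as the NM experiment in the sense of Blackwell [4]. For $M>n$, put
$$\rho(M)=\frac{\log(1-n/M)}{\log(1-1/M)},\qquad r^\star=\rho(N). \tag{4}$$

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. The standard normal distribution function is $\Phi$.

## 3. Results

The first result identifies the NM experiments that can be simulated without error. It holds for every finite population.

**Proposition 1 (Exact threshold).** *Let $1\le n<N$, $d\ge1$ and $r>0$. Then $\delta(r)=0$ if and only if $r\le r^\star$, that is, if and only if*
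$$\Big(1-\frac1N\Big)^r\ge1-\frac nN.$$
*In that case there is a Markov kernel $T$ with $P_{\mathbf x}T=Q_{r,\mathbf x}$ for all $\mathbf x\in\Theta$.*

For $n\ge2$, the gain $r^\star-n$ is asymptotic to $n(n-1)/(2N)$ as $n/N\to0$. It has order $n$ when $n/N$ is fixed.

**Remark 1.** Suppose that a fixed number $n<N/2$ of objects is drawn without replacement. After any randomization, every output probability is a polynomial in $\mathbf x$ of degree at most $n$. The function $(1-x/N)^{n+1}$ does not agree with such a polynomial on $\Theta$. Hence $n+1$ draws with replacement cannot be simulated exactly.

The kernel of Proposition 1 works on every subset of $\Theta$. On the parameter sets used in [13], the threshold is located as follows.

**Corollary 1.** *Let $n\le Nb$, and suppose that $\Theta_b=\{\mathbf x\in\Theta:\min(x_1,\dots,x_d,M)\ge Nb\}$ has at least two points. If $\Theta$ is replaced by $\Theta_b$ in (3), the deficiency is zero for $r\le\rho(N)$ and positive for $r>\rho(N-d\lceil Nb\rceil)$.*

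The next result gives matching upper and lower bounds beyond the threshold.

**Proposition 2 (Order of the deficiency).** *Let $2\le n\le N/2$, $d\ge1$ and $s\ge n/N$. Then*
$$\delta(r^\star+s)\asymp\min\Big\{1,\ \frac sn\sqrt{\min\Big(d,\ n,\ \frac{sN}n\Big)}\Big\}.$$

The function $\delta$ is nondecreasing (see Section 4), which takes care of $s<n/N$ in the following consequence.

**Corollary 2.** *Let $N\to\infty$, with $n,d,r$ depending on $N$ and $2\le n\le N/2$. Then $\delta(r)\to0$ if and only if*
$$(r-r^\star)_+=o\Big(\frac n{\sqrt d}+\sqrt n+\frac n{N^{1/3}}\Big).$$

When the third term dominates, the passage of the deficiency from $0$ to $1$ has an explicit limit.

**Proposition 3 (Limiting profile).** *Let $N\to\infty$ with $n\le N/2$, $n/N\to f_0\in[0,1/2]$ and $\min(n,d)/N^{2/3}\to\infty$. Put $\gamma=\int_0^1z(1-f_0z)^{-2}\,dz$. Then, for every fixed $t>0$,*
$$\delta\big(r^\star+t\,nN^{-1/3}\big)\longrightarrow 2\,\Phi\Bigg(\sqrt{\frac{(1-f_0)\,t^3}{27\,\gamma}}\Bigg)-1.$$
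*For $f_0=0$ the limit is $2\Phi(\sqrt{2t^3/27})-1$.*

**Remark 2.** The upper bounds in Propositions 2 and 3 remain valid on $\Theta_b$. The lower bounds use populations with empty categories and are not claimed on $\Theta_b$.

## 4. Proofs

We join the two experiments by a path that solves a linear evolution equation whose coefficients do not depend on $\mathbf x$. For $r\le r^\star$, this is the forward equation of a death process. For slightly larger $r$, only the one-step rates can be negative, and they can be repaired at a controlled cost.

Let $I=\{0,\dots,N-n\}$, and let $\Delta$ be the forward difference operator. Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and unit scale, with $G_0=0$. For $x\in I$, $M=N-x$ and $\theta\in[0,1]$, define, with independent summands,
$$Z_{\theta,x}=\frac{G_{\theta r}}M+\sum_{i=0}^{n-1}\frac{G^{(i)}_{1-\theta}}{M-i}. \tag{5}$$
Let $B_{\theta,x}$ be the mixed binomial law $\mathrm{Bin}(x,1-e^{-Z_{\theta,x}})$, viewed as a row vector indexed by $I$.

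The endpoints of this path describe the two experiments.

- *Without replacement.* Give the objects independent standard exponential times and draw them in increasing order. The time of the $n$-th failure has the law of $Z_{0,x}$. Given this time, the successes are drawn independently, each with probability $1-e^{-Z_{0,x}}$. Thus $B_{0,x}$ is the law of the number of successes in the MIH sample.
- *With replacement.* Given $Z_{1,x}$, let each success receive an independent $\mathrm{Poisson}(Z_{1,x})$ number of hits. The totals by category have law $Q_{r,\mathbf x}$, and $B_{1,x}$ is the law of the number of distinct successes that are hit.

For $r'<r$, retaining the hits independently with a common probability drawn from $\mathrm{Beta}(r',r-r')$ turns $\mathrm{NM}(r)$ into $\mathrm{NM}(r')$. Hence $\delta$ is nondecreasing.

Call a Markov kernel $T$ on $I$ *downward* if $T(k,j)=0$ for $j>k$.

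**Lemma 1.** *For every downward kernel $T$ there is a kernel $T'$ such that, for all $\mathbf x\in\Theta$,*
$$\|P_{\mathbf x}T'-Q_{r,\mathbf x}\|\le\|B_{0,x}T-B_{1,x}\|.$$

**Proof.** A vector of hits $(h_1,\dots,h_x)$ with sum $h$ has probability $q^r\,\Gamma(r+h)/\{\Gamma(r)N^h\prod_i h_i!\}$. Condition on exactly $j$ successes being hit. They then form a uniform $j$-subset of the successes, and their numbers of hits have an exchangeable law that depends only on $(N,r,j)$.

Given that the MIH sample contains $k$ successes, these form a uniform $k$-subset. Draw $j$ from $T(k,\cdot)$ and keep $j$ of the $k$ objects at random. Assign hits to them according to the exchangeable law above, and add the hits by category. This procedure uses only the observed counts, and its output has the correct conditional law given $j$. ∎

Define
$$w_\theta(x)=\Big\{\frac{(M)_n}{(N)_n}\Big\}^{1-\theta}\Big(\frac MN\Big)^{\theta r},\qquad \ell(x)=\log\frac{w_1(x)}{w_0(x)},\qquad g_\theta(k)=\mathsf E\big(e^{Z_{\theta,0}}-1\big)^k.$$
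Exponential tilting of each summand in (5) shows that the law of $Z_{\theta,x}$ has density $w_\theta(x)e^{xz}$ with respect to the law of $Z_{\theta,0}$. Consequently
$$B_{\theta,x}(k)=\binom xk w_\theta(x)\,g_\theta(k). \tag{6}$$
For $k\in I$, the number $g_\theta(k)=\Delta^k(1/w_\theta)(0)$ is positive, finite and smooth in $\theta$.

**Lemma 2.** *There are lower triangular matrices $L_\theta$ on $I$, continuous in $\theta$ and with zero row sums, such that $\partial_\theta B_{\theta,x}=B_{\theta,x}L_\theta$ for all $x\in I$. Their off-diagonal entries are*
$$L_\theta(k,j)=\binom kj\frac{g_\theta(j)}{g_\theta(k)}\,\Delta^{k-j}\ell(j),\qquad j<k. \tag{7}$$

**Proof.** By (6), $\partial_\theta B_{\theta,x}(j)=B_{\theta,x}(j)\{\ell(x)+\partial_\theta\log g_\theta(j)\}$. For $j\le x$, insert Newton's formula
$$\ell(x)=\sum_{k=j}^x\binom{x-j}{k-j}\Delta^{k-j}\ell(j),$$
and use $\binom xj\binom{x-j}{k-j}=\binom xk\binom kj$. This gives the equation, with $L_\theta(j,j)=\ell(j)+\partial_\theta\log g_\theta(j)$. For $j>x$, both sides vanish.

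Summing over $j$ gives $\sum_kB_{\theta,x}(k)\sum_jL_\theta(k,j)=0$ for every $x\in I$. The matrix $(B_{\theta,x}(k))_{x,k\in I}$ is triangular with positive diagonal, so all row sums of $L_\theta$ vanish. ∎

**Lemma 3.** *Suppose that $\Delta^{m_0}\ell(0)\ge0$ for some $1\le m_0\le N-n$. Then $\Delta^m\ell(j)\ge0$ whenever $m\ge m_0$, $j\ge0$ and $j+m\le N-n$.*

**Proof.** With $\sigma(z)=1-r\,\mathbf 1\{z<1\}$, one has
$$\Delta\ell(j)=r\log\Big(1-\frac1{N-j}\Big)-\log\Big(1-\frac n{N-j}\Big)=\int_0^n\frac{\sigma(z)}{N-j-z}\,dz. \tag{8}$$
Taking further differences gives
$$\Delta^m\ell(0)=(m-1)!\int_0^n\frac{\sigma(z)}{(N-z)_m}\,dz.$$
This is nonnegative if $r\le1$. If $r>1$, then $\sigma$ is negative to the left of $1$ and positive to the right. Therefore $\sigma(z)/(N-m-z)\ge\sigma(z)/(N-m-1)$ on $[0,n]$ when $m<N-n$, and so
$$\Delta^{m+1}\ell(0)\ge\frac m{N-m-1}\,\Delta^m\ell(0).$$
By induction, $\Delta^m\ell(0)\ge0$ for $m_0\le m\le N-n$. Finally, $\Delta^m\ell(j)=\sum_i\binom ji\Delta^{m+i}\ell(0)$. ∎

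**Proof of Proposition 1 and Corollary 1.** Let $r\le r^\star$. Then $\Delta\ell(0)\ge0$ by (8), so Lemma 3 makes all the entries (7) nonnegative. The matrices $L_\theta$ therefore generate a time-inhomogeneous Markov chain on $I$ that only jumps down. By Lemma 2 and uniqueness for linear differential equations, its transition kernel from time $0$ to time $1$ maps $B_{0,x}$ to $B_{1,x}$ for every $x$. Lemma 1 gives the exact simulation.

Conversely, suppose that the deficiency vanishes on a set containing $\mathbf x$ and $\mathbf x+\mathbf e_1$, where $\mathbf e_1=(1,0,\dots,0)$. By (1),
$$P_{\mathbf x+\mathbf e_1}\ge(1-n/M)\,P_{\mathbf x}$$
pointwise. This inequality is preserved by Markov kernels and by limits, so it also holds for the two NM laws. Evaluating it at $\mathbf k=\mathbf 0$ gives $(1-1/M)^r\ge1-n/M$, which means $r\le\rho(M)$. Take $\mathbf x=\mathbf 0$ for Proposition 1, and $x_1=\dots=x_d=\lceil Nb\rceil$ for Corollary 1. ∎

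From now on, assume that $2\le n\le N/2$ and $r=r^\star+s$ with $n/N\le s\le n$. Put
$$f=\frac nN,\qquad \varepsilon=\frac sn\le1,\qquad u=\frac sf\ge1,\qquad \lambda=-\Delta\ell(0).$$
By (8), $\lambda=-s\log(1-1/N)$, which lies in $[s/N,2s/N]$.

The formula for $\ell$ also makes sense for real $x$. With $R(y)=\sum_{i=0}^{n-1}y/(y-i)$, one has
$$\ell'(x)=\frac{R(M)-r}M.$$
When $r$ is replaced by $r^\star$, one has $\ell(0)=\ell(1)$. Rolle's theorem then gives $r^\star=R(N-\xi)$ for some $\xi\in(0,1)$. In particular $n\le r^\star\le n+nf$, and $r\le3n$.

For $3N/4\le y\le N$,
$$\frac{f^2}4\le-R'(y)=\sum_{i=0}^{n-1}\frac i{(y-i)^2}\le8f^2.$$
By the mean value theorem, for real $x\in[0,N/4]$,
$$-\ell'(x)=\frac{s-\kappa\,(x-\xi)}M,\qquad \frac{f^2}4\le\kappa\le8f^2, \tag{9}$$
where $\kappa$ is a value of $-R'$ between $M$ and $N-\xi$. For integers $x\le N/4$, definition (5) gives
$$\mu:=\mathsf EZ_{1,x}-\mathsf EZ_{0,x}=-\ell'(x),\qquad \operatorname{Var}Z_{\theta,x}\lesssim\frac{f^2}n. \tag{10}$$

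**Lemma 4.** *There are universal constants $c_0,C_1>0$ with the following property. If $u\le c_0n$, there is a downward kernel $T^\star$ such that*
$$\|B_{0,x}T^\star-B_{1,x}\|\lesssim\begin{cases}\varepsilon\sqrt u&\text{for all }x\in I,\\ \varepsilon&\text{for }x\in I\text{ with }x\ge C_1u/f.\end{cases}$$

**Proof.** Take $c_0\le1/256$. The assumptions give $s\le c_0f^2N$ and $n\ge1/c_0$.

*Step 1: signs of the rates.* For $0\le x\le2$, by (9),
$$\ell''(x)=\frac{-R'(M)+\ell'(x)}M\ge\frac1M\Big(\frac{f^2}4-\frac{s+8f^2}M\Big)\ge\frac{f^2}{8N}.$$
Hence $\Delta^2\ell(0)\ge f^2/(8N)$. By Lemma 3, all differences of $\ell$ of order at least two are nonnegative. In particular, $\Delta^2\ell(j)\ge f^2/(8N)$ for all $j$.

Let $k_1=\lfloor N/8\rfloor$ and $\omega(j)=(1-j/k_1)_+$. Since $\lambda/k_1\le32c_0f^2/N\le f^2/(8N)$, we obtain
$$\Delta\ell(j)\ge-\lambda\,\omega(j). \tag{11}$$

*Step 2: moment ratios.* The variable $Z_{\theta,0}$ lies stochastically between $G_n/N$ and $2G_{3n}/N$. Since $z\le e^z-1\le ze^z$, for $1\le j\le N/4$ we have
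$$\frac{\Gamma(n+j)}{\Gamma(n)N^j}\le g_\theta(j)\le\Big(1-\frac{2j}N\Big)^{-3n}\frac{\Gamma(3n+j)}{\Gamma(3n)(N/2-j)^j}.$$
The first factor on the right is at most $e^{6j}$, and $\Gamma(n+j)/\Gamma(n)\ge\max(n^j,j!)$. Thus $g_\theta(j)^{1/j}\asymp(n+j)/N$.

Moments are log-convex, so $g_\theta(j+1)/g_\theta(j)\le\{g_\theta(2j)/g_\theta(j)\}^{1/j}$ for $j\ge1$. Together with $g_\theta(0)=1$, this yields
$$\frac{g_\theta(j+1)}{g_\theta(j)}\lesssim\frac{n+j}N,\qquad0\le j\le k_1. \tag{12}$$

*Step 3: repairing the generator.* For $k\ge1$, put
$$\alpha_\theta(k)=\lambda\,\omega(k-1)\,k\,\frac{g_\theta(k-1)}{g_\theta(k)}.$$
By (7) and (11), $L_\theta(k,k-1)+\alpha_\theta(k)\ge0$. For $2\le k\le k_1$, Step 1 and (12) give
$$\frac{2L_\theta(k,k-2)}{\alpha_\theta(k)}\ge(k-1)\frac{g_\theta(k-2)}{g_\theta(k-1)}\,\frac{f^2}{16s}\gtrsim\frac{\min(k,n)}u.$$
For $k>k_1$, we have $\alpha_\theta(k)=0$. Set $k_0=\lceil C_0u\rceil$ with a large universal constant $C_0\ge2$, and require $c_0\le1/C_0$. Then $L_\theta(k,k-2)\ge\alpha_\theta(k)/2$ for all $k\ge k_0$.

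Define $\widetilde L_\theta$ from $L_\theta$ as follows:

- add $\alpha_\theta(k)$ to the rate $k\to k-1$, for all $k\ge1$;
- subtract $\alpha_\theta(k)/2$ from the rate $k\to k-2$, for all $k\ge k_0$;
- adjust the diagonal to keep the row sums zero.

All off-diagonal entries of $\widetilde L_\theta$ are nonnegative. Let $T_{\theta,1}$ be the associated transition kernel from time $\theta$ to time $1$, and let $T^\star=T_{0,1}$. This kernel is downward. Since
$$\partial_\theta(B_{\theta,x}T_{\theta,1})=B_{\theta,x}(L_\theta-\widetilde L_\theta)T_{\theta,1},$$
we have
$$\|B_{0,x}T^\star-B_{1,x}\|\le\int_0^1\|B_{\theta,x}(\widetilde L_\theta-L_\theta)\|_1\,d\theta. \tag{13}$$

*Step 4: the error.* There is no error when $x=0$, so let $x\ge1$. Write $\pi=1-e^{-Z_{\theta,x}}$, and let $\mathrm{bin}_{x,\pi}$ be the binomial mass function. Put
$$F(j)=(x-j)\,\mathrm{bin}_{x,\pi}(j)=x(1-\pi)\,\mathrm{bin}_{x-1,\pi}(j)=\frac{1-\pi}\pi\,(j+1)\,\mathrm{bin}_{x,\pi}(j+1).$$
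Let $H=\omega F$, with $H(-1)=0$. By (6), $B_{\theta,x}(k)\alpha_\theta(k)=\lambda\,\mathsf EH(k-1)$. The $j$-th entry of $B_{\theta,x}(\widetilde L_\theta-L_\theta)$ is therefore $\lambda\,\mathsf Ee(j)$, where
$$e(j)=H(j)-H(j-1)-\tfrac12H(j+1)\mathbf 1\{j\ge k_0-2\}+\tfrac12H(j-1)\mathbf 1\{j\ge k_0\}.$$
For $j\ge k_0$, this equals $-\frac12\Delta^2H(j-1)$. The sequences $F$ and $H$ are log-concave, hence unimodal. It follows that
$$\sum_j|e(j)|\le3\max_{j\le k_0}F(j)+\sum_{j\ge0}|\Delta^2H(j)|. \tag{14}$$

We use three binomial estimates:
$$F(j)\lesssim\frac{\sqrt{j+1}}\pi,\qquad F(j)\le\frac2\pi\ \text{ if }\ j+1\le\frac{x\pi}2,\qquad \sum_j|\Delta^2F(j)|\le\frac2\pi. \tag{15}$$
For $k\ge1$ with $k\le x\pi/2$ or $k\ge2x\pi$, Chebyshev's inequality gives $\mathrm{bin}_{x,\pi}(k)\le2/k$. For the remaining $k$, use the standard bound $\mathrm{bin}_{x,\pi}(k)\lesssim\{x\pi(1-\pi)\}^{-1/2}$. This proves the first two estimates. For the third, note that
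$$\partial_\pi^2\,\mathrm{bin}_{x+1,\pi}(j)=(x+1)x\,\Delta^2\mathrm{bin}_{x-1,\pi}(j-2).$$
The binomial log-likelihood is concave in $\pi$. Hence the $\ell^1$ norm of the left side is at most twice the Fisher information, namely $2(x+1)/\{\pi(1-\pi)\}$. This gives the third estimate.

Next,
$$\Delta^2H(j)=\omega(j+2)\Delta^2F(j)+2\Delta\omega(j+1)\Delta F(j)+\Delta^2\omega(j)F(j).$$
By unimodality and (15),
$$\sum_{j\ge0}|\Delta^2H(j)|\le\frac2\pi+\frac5{k_1}\max_{j\le k_1}F(j)\lesssim\frac1\pi.$$
One can couple the variables so that $Z_{\theta,x}\ge G_n/N$. Then $1/\pi\le1+N/G_n$, so $\mathsf E(1/\pi)\le3/f$. Since $\lambda/f\le2\varepsilon$ and $k_0\lesssim u$, inequalities (13)–(15) prove the bound of order $\varepsilon\sqrt u$.

Finally, let $x\ge C_1u/f$ with $C_1=6(C_0+2)$. On the event $\{G_n\ge n/2\}$ we have $\pi\ge f/3$, so $k_0+1\le x\pi/2$. The maximum in (14) is then at most $2/\pi$. On the complementary event, Chebyshev's inequality gives
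$$\mathsf E\big[\pi^{-1};\,G_n<n/2\big]\le\mathsf P(G_n<n/2)+\frac N{n-1}\,\mathsf P(G_{n-1}<n/2)\lesssim\frac1{nf}.$$
As $k_0\lesssim n$, the total error is $\lesssim\lambda/f\lesssim\varepsilon$. ∎

The lower bounds rest on the fact that a simulator cannot safely report a category that it has not seen. This idea is used for independent samples in [1].

**Lemma 5.** *Let $a$ and $m<d$ be positive integers with $x=ma\le N-n$. Let $S_\theta$ have the mixed binomial law $\mathrm{Bin}(m,1-e^{-aZ_{\theta,x}})$. For every nondecreasing function $h$ with values in $[0,1]$,*
$$\delta(r)\ge\Big(1-\frac md\Big)\{\mathsf Eh(S_1)-\mathsf Eh(S_0)\}.$$

**Proof.** Choose a uniform $m$-subset $J$ of $\{1,\dots,d\}$, and set $x_i=a\mathbf 1\{i\in J\}$. Consider a kernel with maximal error $\eta$. Let $A_0$ be the support of the MIH vector and $A$ the support of the output. Then $|A_0|$ has the law of $S_0$. The support of a true NM vector lies in $J$, and its size has the law of $S_1$. Hence
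$$\mathsf P(A\not\subset J)\le\eta,\qquad \mathsf E[h(|A|);\,A\subset J]\ge\mathsf Eh(S_1)-\eta.$$
Given the MIH vector and the output, $J$ is uniform among the $m$-sets containing $A_0$. Any category outside $A_0$ thus belongs to $J$ with conditional probability at most $m/d$. Therefore
$$\mathsf P(A\not\subset A_0,\ A\subset J)\le\frac m{d-m}\,\mathsf P(A\not\subset J).$$
On the event $A\subset A_0$ we have $h(|A|)\le h(|A_0|)$. We conclude that $\mathsf Eh(S_1)-\eta\le\mathsf Eh(S_0)+\eta m/(d-m)$, which is the claim. ∎

**Proof of Proposition 2.** The asserted order equals $1$ for all $s\ge n$. By monotonicity, it suffices to treat $s\le n$.

*Upper bound.* We show that $\delta(r)\lesssim\varepsilon\sqrt n$ and $\delta(r)\lesssim\varepsilon\sqrt d$. The bound $\delta(r)\lesssim\varepsilon\sqrt u$ then follows from the first of these if $u>c_0n$, and from Lemmas 1 and 4 otherwise. By Proposition 1, we may start from an exact $\mathrm{NM}(r^\star)$ vector.

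First, leave this vector unchanged. The error is at most the distance between the laws of $G_{r^\star}$ and $G_r$. Since $(\log\Gamma)''(z)\le1/(z-1)$ for $z>1$, their Kullback–Leibler divergence is at most $s^2/\{2(n-1)\}$. Pinsker's inequality gives $\delta(r)\lesssim s/\sqrt n=\varepsilon\sqrt n$.

For the second bound, we follow [1] in using half of the data to generate extra counts. Let $\tau=r^\star/2\ge1$ and $y_i=x_i/M$. Splitting the hits with a common $\mathrm{Beta}(\tau,\tau)$ probability writes the vector as $\mathbf Y+\mathbf Y'$. Given independent copies $V,V'$ of $G_\tau$, the coordinates of $\mathbf Y$ and $\mathbf Y'$ are independent Poisson variables with means $Vy_i$ and $V'y_i$. Draw an independent copy $W$ of $G_s$, and then draw conditionally independent variables $Y_i''\sim\mathrm{Poisson}(WY_i/\tau)$. Output $\mathbf Y+\mathbf Y'+\mathbf Y''$.

Given $(V,V',W,\mathbf Y)$, the vector $\mathbf Y'+\mathbf Y''$ has independent Poisson coordinates with means $V'y_i+WY_i/\tau$. Replace these means by $(V'+WV/\tau)y_i$. The divergence of $\mathrm{Poisson}(a)$ from $\mathrm{Poisson}(a')$ is at most $(a-a')^2/a'$. By the inequalities of Pinsker and Jensen, the replacement costs at most
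$$\mathsf E\Bigg[\frac W\tau\Bigg\{\sum_{i:\,y_i>0}\frac{(Y_i-Vy_i)^2}{V'y_i}\Bigg\}^{1/2}\Bigg]\le\frac{s\sqrt d}\tau\,\mathsf E\sqrt{V/V'}\lesssim\varepsilon\sqrt d.$$

After the replacement, the output is mixed Poisson with mixing variable
$$V+S\{1+U(V/\tau-1)\},\qquad S=V'+W,\quad U=W/S.$$
Here $V,S,U$ are independent, and the target has mixing variable $V+S$.

For $\alpha\ge1$ and $c>0$, the distance between the laws of $cG_\alpha$ and $G_\alpha$ is at most $2\sqrt\alpha\,|c-1|$. This is trivial for $c<1/2$. Otherwise it follows from Pinsker's inequality, since the divergence is $\alpha(c-1-\log c)\le\alpha(c-1)^2$. The remaining error is therefore at most
$$2\sqrt{\tau+s}\;\mathsf EU\;\mathsf E|V/\tau-1|\le2s/\tau\lesssim\varepsilon.$$

*A two-point lower bound.* We first show that $\delta(r)\gtrsim\varepsilon$. Let $x=\lceil1/(32f)\rceil$, so that $x\le N/4$. The distance between the laws at the parameters $\mathbf 0$ and $x\mathbf e_1$ is $1-w_0(x)$ in the MIH experiment and $1-w_1(x)$ in the NM experiment. Kernels do not increase distances, so
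$$2\delta(r)\ge w_0(x)\{1-e^{\ell(x)}\}.$$
Either $x=1$ or $x\le1/(16f)$. In both cases
$$w_0(x)=\prod_{j=0}^{x-1}\Big(1-\frac n{N-j}\Big)\ge1-\tfrac43fx\ge\tfrac13.$$
Also $\ell(1)=-\lambda\le-s/N$. If $x>1$, then (9) and $s\ge f$ give $\ell'\le-s/(2N)$ on $[1,x]$. Hence $\ell(x)\le-sx/(2N)\le-\varepsilon/64$, which proves $\delta(r)\gtrsim\varepsilon$.

*The general lower bound.* Let $v=\min(d,n,u,\varepsilon^{-2})$. We must prove that $\delta(r)\gtrsim\varepsilon\sqrt v$. Put $m=\lfloor c_1v\rfloor$, where $c_1\le1/32$ is a small universal constant. If $m=0$, the two-point bound suffices.

Otherwise, let $a=\lceil1/f\rceil$ and $x=ma$. Then $x\le2c_1\min(N,s/f^2)$, so (9) and (10) give $\mu\asymp s/N$. Let $z_0=\mathsf EZ_{0,x}$, which satisfies $az_0\le8$. Define
$$h(j)=\Phi\Big(\frac{j-m(1-e^{-az_0})}{\sqrt m}\Big),\qquad \psi(z)=\mathsf E\,h\{\mathrm{Bin}(m,1-e^{-az})\},\quad z\ge0.$$
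One has
$$\psi'(z)=mae^{-az}\,\mathsf E\,\Delta h\{\mathrm{Bin}(m-1,1-e^{-az})\}.$$
Chebyshev's inequality gives $\psi'(z_0)\gtrsim\sqrt m/f$. Differentiating again and using $|\Delta h|\le m^{-1/2}$ and $|\Delta^2h|\le m^{-1}$ gives $\|\psi''\|_\infty\lesssim m/f^2$. By (10),
$$\mathsf E|Z_{\theta,x}-z_0|\lesssim f(\varepsilon+n^{-1/2})\lesssim f/\sqrt v.$$
For $c_1$ small enough, it follows that $\mathsf E\psi'(Z_{\theta,x})\gtrsim\sqrt m/f$ for all $\theta$.

Let $\nu(z)=re^{-Mz}-\sum_{i=0}^{n-1}e^{-(M-i)z}$. Then
$$\partial_\theta\,\mathsf E\psi(Z_{\theta,x})=\int_0^\infty\mathsf E\,\frac{\psi(Z_{\theta,x}+z)-\psi(Z_{\theta,x})}z\;\nu(z)\,dz.$$
Indeed, $\psi$ is a linear combination of functions $e^{-cz}$ with $c\ge0$, and for these the identity follows from (5) and Frullani's integral. Moreover, $\int_0^\infty\nu=\mu$ and
$$\int_0^\infty z|\nu(z)|\,dz\le\frac{r-n}{M^2}+\sum_{i=0}^{n-1}\Big\{\frac1{(M-i)^2}-\frac1{M^2}\Big\}\lesssim\frac{s+nf}{N^2}.$$
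Taylor's formula now gives
$$\mathsf Eh(S_1)-\mathsf Eh(S_0)\ge c\,\varepsilon\sqrt m-C\,\varepsilon\,m\Big(\frac1n+\frac1u\Big)\ge(c-2Cc_1)\,\varepsilon\sqrt m,$$
where $c,C>0$ are universal and do not depend on $c_1$. Choose $c_1\le c/(4C)$ and apply Lemma 5. ∎

**Proof of Proposition 3.** Here $\varepsilon=tN^{-1/3}$ and $u=tN^{2/3}=o(n)$, so Lemma 4 applies for large $N$. Write $y=xf/N^{2/3}$.

*Step 1: bounded $y$.* All estimates in this step are uniform for $y$ in a bounded set. In that range $x=o(N)$, and a Riemann sum shows that $\kappa=f^2\{\gamma+o(1)\}$ in (9). Hence
$$\mu=fN^{-1/3}\{t-\gamma y+o(1)\}.$$
Also $\mathsf EZ_{0,x}\sim-\log(1-f)$. For $\theta\in\{0,1\}$, the numbers $\pi_\theta=1-\exp(-\mathsf EZ_{\theta,x})$ therefore satisfy
$$\pi_\theta\sim f,\qquad \pi_1-\pi_0=(1-f_0)\,fN^{-1/3}\{t-\gamma y+o(1)\}. \tag{16}$$

Pinsker's inequality gives
$$\|\mathrm{Bin}(x,\pi')-\mathrm{Bin}(x,\pi)\|\le|\pi'-\pi|\sqrt{\frac x{\pi(1-\pi)}}. \tag{17}$$
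Thus changing $\pi_\theta$ by $o(fN^{-1/3})$ costs $o(1)$. By (10),
$$\mathsf E|Z_{\theta,x}-\mathsf EZ_{\theta,x}|\lesssim f/\sqrt n=o(fN^{-1/3}),$$
so $\|B_{\theta,x}-\mathrm{Bin}(x,\pi_\theta)\|\to0$. Furthermore,
$$\|\mathrm{Bin}(x,\pi_1)-\mathrm{Bin}(x,\pi_0)\|=2\Phi\big(|D(y)|/2\big)-1+o(1), \tag{18}$$
where $D(y)=\sqrt{(1-f_0)y}\,(t-\gamma y)$. To check (18), pass to a subsequence along which $y$ converges. If the limit is zero, use (17). Otherwise, the likelihood ratio is monotone, so the distance is attained on a half-line, and the central limit theorem applies.

The function $D$ attains its maximum on $[0,\infty)$ at $y^\star=t/(3\gamma)$. The number $\Lambda=2\Phi(D(y^\star)/2)-1$ is the limit stated in the proposition.

*Step 2: upper bound.* Let $y_1=C_1t+1$, and define downward kernels $T_z$ as follows. For $0\le z\le y_1$, the kernel $T_z$ deletes each object independently with probability $(1-f_0)N^{-1/3}(\gamma z-t)_+$. For $z>y_1$, let $T_z=T^\star$.

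Put $\bar y=\min(y,y_1+1)$. We claim that, for any sequence $\eta\to0$,
$$\sup_{x\in I}\ \sup_{z\ge0:\,|z-\bar y|\le\eta}\|B_{0,x}T_z-B_{1,x}\|\le\Lambda+o(1). \tag{19}$$
If $z>y_1$, then $y\ge C_1t$ for large $N$. This means $x\ge C_1u/f$, and Lemma 4 gives an error $O(\varepsilon)$. If $z\le y_1$, then $y=\bar y$ is bounded. By (16), thinning turns $\mathrm{Bin}(x,\pi_0)$ into a binomial law with success probability $\min(\pi_0,\pi_1)+o(fN^{-1/3})$. By Step 1, the error is $2\Phi(D(y)_+/2)-1+o(1)$. This proves (19).

It remains to choose $z$ from the data. We use a randomized form of Le Cam's discretization of a preliminary estimator; see [10]. Let $K\sim B_{0,x}$ and $\hat y=\min(K/N^{2/3},y_1+1)$. Then
$$\sup_{x\in I}\mathsf E|\hat y-\bar y|\to0.$$
For $y\le y_1+2$, this follows from Step 1. For larger $y$, it follows because $B_{0,x}$ is stochastically increasing in $x$.

Choose positive numbers $\eta\to0$ such that this supremum is at most $\eta^2$. Let $U$ be an independent uniform variable on $(0,1)$, and put $[z]=\eta\lfloor z/\eta+U\rfloor$. Then
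$$|[\bar y]-\bar y|\le\eta,\qquad \mathsf P([\hat y]\ne[\bar y])\le\mathsf E|\hat y-\bar y|/\eta\le\eta.$$
Applying $T_{[\hat y]}$ to $K$ defines a downward kernel that does not depend on $x$. Its output law is within $\eta$ of the law obtained by applying $T_{[\bar y]}$. Since $[\bar y]$ is independent of $K$, (19) and Lemma 1 give $\limsup\delta(r)\le\Lambda$.

*Step 3: lower bound.* Let
$$\zeta=(N^{2/3}/d)^{1/2},\qquad a=\lceil\zeta/f\rceil,\qquad m=\lfloor y^\star N^{2/3}/(af)\rfloor,\qquad x=ma.$$
Then $\zeta\to0$ and $\zeta\le af\le\zeta+f$. It follows that $m/d\to0$ and $y\to y^\star$.

If $f_0>0$, then $a=1$ for large $N$. If $f_0=0$, then $af\to0$. In both cases, the numbers $\pi_\theta'=1-\exp(-a\,\mathsf EZ_{\theta,x})$ satisfy
$$\pi'_\theta\sim af,\qquad 1-\pi'_\theta\to1-f_0,\qquad \pi_1'-\pi_0'\sim(1-f_0)\,afN^{-1/3}(t-\gamma y^\star)>0.$$
The argument of Step 1 therefore applies with $(x,f,Z_{\theta,x})$ replaced by $(m,af,aZ_{\theta,x})$. It provides an upper half-line whose indicator $h$ satisfies $\mathsf Eh(S_1)-\mathsf Eh(S_0)\to\Lambda$. Lemma 5 gives $\liminf\delta(r)\ge\Lambda$. ∎
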